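# The complexity of optimal reductions for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

Li, Pardalos, Ramakrishnan and Resende asked how the flow and distance matrices of a quadratic assignment problem should be partitioned so that the resulting Gilmore–Lawler type bound is largest. We prove that deciding whether any partition improves on the Gilmore–Lawler bound is complete for the existential theory of the reals. It is NP-hard to distinguish instances on which some partition closes the whole gap to the optimum from instances on which no partition closes any of it. Both results hold for symmetric metric data. For asymmetric data with diagonal entries, they also hold for the classical constant column reductions. Finally, sums of $2n+1$ partitions always reach the Adams–Johnson bound, while $\Omega(n)$ partitions can be necessary for any improvement.

**Keywords:** Quadratic assignment problem, Gilmore–Lawler bound, reduction, sign rank, existential theory of the reals.

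**AMS subject classifications:** 68Q17, 90B80, 90C27.

## 1. Introduction

An instance of the quadratic assignment problem (QAP) consists of two $n\times n$ matrices $A=(a_{ik})$ and $B=(b_{jl})$. One seeks the minimum $\mathrm{OPT}$, over all permutations $p$ of $\{1,\dots,n\}$, of

$$f(p)=\sum_{i=1}^n\sum_{k=1}^n a_{ik}\,b_{p(i)p(k)}.$$

The standard inexpensive lower bound is the Gilmore–Lawler bound (GLB) [13,18]. It is still computed at every node of a current branch-and-bound solver [16]. Since the 1970s it has been strengthened by *reduction*: one writes $A=A_1+A_2$ and $B=B_1+B_2$ and moves part of the cost between the subproblems that define the bound.

Li et al. [19] defined a bound for every such partition and asked for the partition that maximizes it. They called this problem A, described it as intractable without proof, and replaced it by a variance heuristic. We know of no later result on its complexity, even for the classical case in which $A_2$ and $B_2$ have constant columns.

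This paper establishes the following.

1. Deciding whether some partition improves on GLB is complete for $\exists\mathbb R$, the class of problems reducible in polynomial time to the solvability of real polynomial inequalities.
2. It is strongly NP-hard to distinguish the case in which a partition with small integer entries gives $\mathrm{OPT}>\mathrm{GLB}$ from the case in which none gives more than GLB.
3. There are instances that have improving partitions, but on which every rational improving partition has $2^{n^{\Omega(1)}}$ binary digits.
4. Sums of $2n+1$ partitions always attain the linear programming bound of Adams and Johnson. There are instances on which that bound is exact, and yet $\Omega(n)$ partitions are needed to exceed GLB.

The hard instances for these results are symmetric, and both matrices are metrics. Results 1–3 also hold for constant column reductions, on asymmetric instances with nonzero diagonals. The central fact is that, on suitable instances, the least number of partitions that improves on GLB is a quarter of the sign rank of an arbitrary prescribed matrix, rounded up.

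Section 2 reviews reductions and sign rank. Section 3 treats general partitions, and section 4 treats constant columns. Section 5 derives the four results.

## 2. Previous work on reductions and sign rank

### 2.1. PARTITION BOUNDS

Put $X=A_1$ and $Y=B_1$. Problem (4.1) of [19] can be written as

$$l_{ij}=\min_{q:\,q(i)=j}\ \sum_{k=1}^n\big(a_{ki}b_{q(k)j}+x_{ik}y_{jq(k)}-x_{ki}y_{q(k)j}\big),\tag{2.1}$$

where $q$ ranges over permutations. The *bound of the partition* is the optimum of the linear assignment problem with costs $l_{ij}$. Throughout, (2.1) is solved exactly, which takes polynomial time. The choice $X=A$, $Y=B$ gives GLB.

A *constant column reduction* has $x_{ik}=a_{ik}-\lambda_k$ and $y_{jl}=b_{jl}-\mu_l$. Rules for choosing $\lambda$ and $\mu$ are studied in [7,10,11,19,22].

We combine the two levels of minimization. A *configuration* is a tuple of permutations $\omega=(p;p_1,\dots,p_n)$ with $p_i(i)=p(i)$. We also allow $r$ pairs $(X^s,Y^s)$ at once, which we call an *$r$-fold partition*, and set

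$$\operatorname{val}(\omega)=\sum_{i,k}a_{ki}b_{p_i(k)p(i)}+\sum_{s=1}^r\sum_{i,k}x^s_{ik}\big(y^s_{p(i)p_i(k)}-y^s_{p_k(i)p(k)}\big).\tag{2.2}$$

We call the first sum the *base value* and the rest the *correction*. The bound is $\min_\omega\operatorname{val}(\omega)$. For $r=1$ this is the bound of [19].

If all $p_i$ equal $p$, then $\operatorname{val}(\omega)=f(p)$. Hence the bound never exceeds OPT. We write $\mathrm{LB}_r$ for its supremum over all $r$-fold partitions.

Adding a constant to all off-diagonal entries of $A$, or of $B$, shifts GLB and all base values by one common amount. We may therefore use negative entries in constructions. After a shift, the off-diagonal entries of each matrix are positive and within a factor 2 of each other. A symmetric matrix with zero diagonal then becomes a metric.

### 2.2. THE ADAMS–JOHNSON BOUND

Frieze and Yadegar [12] related reductions to Lagrangian relaxation. Adams and Johnson [1] introduced a linear programming bound AJ with the following dual description. Replace $\sum_s x^s_{ik}y^s_{jl}$ in (2.2) by an arbitrary array $\theta_{ijkl}$. Then AJ is the maximum of the resulting bound over all $\theta$. In particular,

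$$\mathrm{GLB}\le \mathrm{LB}_1\le \mathrm{LB}_2\le\dots\le \mathrm{AJ}\le \mathrm{OPT}.$$

The iterative methods of [3,9,15] work with general reformulations of the costs. Li et al. [19] proved that deciding $\mathrm{GLB}=\mathrm{OPT}$ is NP-complete. That theorem does not settle problem A, as can be seen from the fact that $\mathrm{GLB}=\mathrm{AJ}$ is decidable in polynomial time.

### 2.3. SIGN RANK

A *sign pattern* is a nonzero matrix $S\in\{-1,0,1\}^{U\times V}$, in which 0 means "unspecified". A *realization* in dimension $d$ consists of vectors $\xi_u,\eta_v\in\mathbb R^d$ such that

$$S_{uv}\langle\xi_u,\eta_v\rangle>0\quad\text{whenever }S_{uv}\ne0.$$

It is an *$H$-realization* if these products are all at least 1 and all coordinates have absolute value at most $H$. The *sign rank* $\operatorname{sr}(S)$ is the least dimension of a realization.

We use three known results.

* **(F1)** Deciding $\operatorname{sr}(S)\le3$ is $\exists\mathbb R$-complete. The reduction in [4,5] is from the stretchability of simple pseudoline arrangements, which is $\exists\mathbb R$-complete by [20,23].
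* **(F2)** There are $m\times m$ patterns of sign rank $\Omega(m)$ [2].
* **(F3)** There are sets of $m$ points in general position in the plane such that every integer point set with the same orientations of triples has a coordinate with $2^{\Omega(m)}$ digits [14].

We also need two elementary lemmas. The first is a standard lifting; compare [17].

**LEMMA 2.1**

Form $S'$ from $S$ by replacing each row $u$ with two copies $u^+,u^-$, and appending a column $*$ with entry $\pm1$ in row $u^\pm$. Then $\operatorname{sr}(S')=\operatorname{sr}(S)+1$. For $H\ge1$, an integer $H$-realization of $S$ yields one of $S'$ in one more dimension.

*Proof*

A realization of $S$ extends by $\xi_{u^\pm}=(\xi_u,\pm1)$ and $\eta_*=(0,\dots,0,1)$, with a zero appended to each $\eta_v$.

Conversely, take a realization of $S'$ and put $c_u^\pm=|\langle\xi_{u^\pm},\eta_*\rangle|>0$. The vector $c_u^-\xi_{u^+}+c_u^+\xi_{u^-}$ has the signs required in row $u$ and lies in the hyperplane $\eta_*^\perp$. Restrict the functionals $\eta_v$ to this hyperplane. □

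**LEMMA 2.2**

Fix $d\ge2$. It is NP-hard to distinguish patterns that have an integer $H$-realization in dimension $d$, with $H=2|U|+1$, from patterns with $\operatorname{sr}(S)>d$.

*Proof*

By lemma 2.1 we may take $d=2$. We reduce from the NP-complete betweenness problem [21]. Its input is a set $U$ and triples $(a,b,c)$ of distinct elements. It asks for a linear order of $U$ in which each $b$ lies between its $a$ and $c$.

Let $S$ have one column of ones. For each triple, add two columns with entries $(1,-1,-1)$ and $(-1,-1,1)$ in rows $a,b,c$, and zeros elsewhere.

Suppose an order exists, with positions $\pi(u)$. Put $\xi_u=(1,2\pi(u))$. The first column is realized by $(1,0)$. Every other column is realized by $\pm(-t,1)$ for a suitable odd threshold $t$ between 1 and $2|U|+1$.

Conversely, take a realization in $\mathbb R^2$. Because of the column of ones, a change of basis and positive scalings give $\xi_u=(1,t_u)$. The two columns of a triple show that $t_a$ is outside the closed interval spanned by $t_b,t_c$, and that $t_c$ is outside the one spanned by $t_a,t_b$. Hence $t_b$ lies strictly between $t_a$ and $t_c$. Sorting the $t_u$, with ties broken arbitrarily, gives the order. □

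## 3. Improving GLB by partitions is a sign rank problem

**THEOREM 3.1**

Given a sign pattern $S$ and an integer $H\ge1$, one can construct in polynomial time symmetric integer matrices $A,B$ of order $n=8(|U|+|V|+1)$, with zero diagonals and entries bounded by a polynomial in $n$ and $H$, such that for every $r\ge1$:

(i) $\mathrm{OPT}=\mathrm{AJ}=\mathrm{GLB}+4$;

(ii) $\mathrm{LB}_r>\mathrm{GLB}$ if and only if $\operatorname{sr}(S)\le4r$;

(iii) if $r\le n$ and $S$ has an $H$-realization in dimension $4r$, then some $r$-fold partition has bound OPT. Up to sign, the nonzero entries of its matrices $X^s,Y^s$ are coordinates of the realization.

The instance is built from four-cycles that can be mapped onto each other with a twist, a device reminiscent of [8]. Each specified entry of $S$ gives a configuration that attains GLB and fails to be a permutation on just one four-cycle.

### 3.1. THE INSTANCE

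We refer to the indices $1,\dots,n$ as *items*. For each $z$ in the disjoint union $\{0\}\cup U\cup V$, the *cell* $z$ consists of four *ordinary* items $(z,\tau,a)$ with $\tau,a\in\{-1,1\}$. We call $\tau$ the *side*, and call the items of cell 0 *roots*. Number the ordinary items $1,\dots,q$. The remaining items $q+1,\dots,2q=n$ are *anchors*.

Each cell contains eight ordered pairs of items on opposite sides:

$$e(z,\tau,\gamma,a)=\big((z,\tau,a),\,(z,-\tau,\gamma a)\big),\qquad \tau,\gamma,a\in\{-1,1\}.$$

The reverse of $e(z,\tau,\gamma,a)$ is $e(z,-\tau,\gamma,\gamma a)$.

Define a symmetric matrix $K$ as follows. Its entry on $e(z,\tau,\gamma,a)$ is $\gamma$. Its entry between an ordinary item of side $\tau$ and an anchor $h$ is $\tau h$. All other entries are zero.

The following moves between ordinary items are *allowed*, where $u\in U$ and $v\in V$:

* $i\to i$;
* $(0,\tau,a)\to(u,\tau,a)$ and $(v,\tau,a)\to(0,\tau,a)$;
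* the *twisted* moves $(u,\tau,a)\to(v,\tau,\tau S_{uv}a)$, where $S_{uv}\neq0$.

Put $P=2n^3H^2+4$ and $M=10n^3P$. Let $A',B'$ be the symmetric matrices whose only nonzero entries, up to symmetry, are as follows:

* $a'_{i,q+i}=P$ for every ordinary item $i$;
* $b'_{j,q+i}=1$ if $i,j$ are ordinary and $i\to j$ is not allowed;
* $a'_{ik}=b'_{ik}=1$ if $i,k$ are roots and $K_{ik}=1$.

The instance is

$$A=MK+A',\qquad B=-MK+B'.$$

A configuration defines a bijection $\varphi(i,k)=(p(i),p_i(k))$ of the ordered pairs. By symmetry, its base value is $\sum_e a_eb_{\varphi(e)}$, and GLB is the least base value. We call the configuration *regular* if $K_{\varphi(e)}=K_e$ for all $e$.

In a regular configuration, rows $i$ and $p(i)$ of $K$ have the same multiset of entries. So $p$ fixes all anchors and preserves sides. If $i$ is ordinary, then $p_i$ also fixes all anchors. Moreover,

$$i=(z,\tau,a),\quad p(i)=(z',\tau,\varepsilon a)\quad\Longrightarrow\quad p_i(z,-\tau,a')=(z',-\tau,\varepsilon a')\ \text{ for }a'=\pm1.\tag{3.1}$$

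A regular configuration is *admissible* if $i\to p(i)$ is allowed for every ordinary $i$. Put

$$C=-M^2\sum_eK_e^2+M\sum_eK_e(b'_e-a'_e).$$

**LEMMA 3.1**

The base value of an admissible configuration is at least $C$ plus the number of roots fixed by $p$. The base value of any other configuration is at least $C+P$.

*Proof*

The base value equals

$$-M^2\sum_eK_e^2+\frac{M^2}{2}\sum_e(K_e-K_{\varphi(e)})^2+M\sum_e\big(K_eb'_{\varphi(e)}-a'_eK_{\varphi(e)}\big)+\sum_ea'_eb'_{\varphi(e)}.$$

The third sum has absolute value at most $2n^3P$, as does the second sum in $C$. The fourth sum has nonnegative terms. A configuration that is not regular therefore has base value at least $C+M^2/2-4Mn^3P\ge C+P$.

A regular configuration has base value $C+\sum_ea'_eb'_{\varphi(e)}$. The row of an ordinary item $i$ contributes $P$ to this sum if $i\to p(i)$ is not allowed. It contributes a further 1 if both $i$ and $p(i)$ are roots. □

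### 3.2. FROM PARTITIONS TO REALIZATIONS AND BACK

**LEMMA 3.2**

We have $\mathrm{GLB}=C$. If an $r$-fold partition has bound greater than $C$, then $\operatorname{sr}(S)\le4r$.

*Proof*

Fix $u,v$ with $S_{uv}\ne0$. Let $p$ map

$$(0,\tau,a)\mapsto(u,\tau,a),\qquad(u,\tau,a)\mapsto(v,\tau,\tau S_{uv}a),\qquad(v,\tau,a)\mapsto(0,\tau,a),$$

and fix all other items. For $i$ outside cell $u$, put $p_i=p$. For $i=(u,\tau,a)$, obtain $p_i$ from $p$ by exchanging the images of the two items $(u,-\tau,\pm1)$. Call this configuration $\omega_{uv}$.

The permutation $p$ preserves $K$ except on the eight pairs $e(u,\tau,\gamma,a)$, and the exchanges repair exactly those pairs. So $\omega_{uv}$ is admissible. No root is sent to a root, and the anchors have $p_h=p$. Hence every product $a'_eb'_{\varphi(e)}$ vanishes, and the base value is $C$. Lemma 3.1 now gives $\mathrm{GLB}=C$.

Only the same eight pairs contribute to the correction of $\omega_{uv}$. For $(i,k)=e(u,\tau,\gamma,a)$ we have

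$$(p(i),p_i(k))=e(v,\tau,\gamma,\tau S_{uv}a),\qquad(p_k(i),p(k))=e(v,\tau,\gamma,-\tau S_{uv}a).$$

Define vectors with $4r$ coordinates, indexed by $(s,\tau,\gamma)$, by

$$\xi_u(s,\tau,\gamma)=x^s_{e(u,\tau,\gamma,1)}-x^s_{e(u,\tau,\gamma,-1)},\qquad
\eta_v(s,\tau,\gamma)=\tau\big(y^s_{e(v,\tau,\gamma,1)}-y^s_{e(v,\tau,\gamma,-1)}\big).\tag{3.2}$$

Summing over $a$ in (2.2) gives

$$\operatorname{val}(\omega_{uv})=C+S_{uv}\langle\xi_u,\eta_v\rangle.$$

Here $\xi_u$ does not depend on $v$, and $\eta_v$ does not depend on $u$. If the bound exceeds $C$, these vectors therefore realize $S$. □

**LEMMA 3.3**

Let $r\le n$. Suppose that $S$ has a realization in dimension $4r$ with coordinates of absolute value at most $H$. Let $\delta>0$ be the least of the products $S_{uv}\langle\xi_u,\eta_v\rangle$ with $S_{uv}\ne0$. Then some $r$-fold partition has bound at least $C+4\min(1,\delta)$.

*Proof*

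Index the coordinates by $(s,\tau,\gamma)$. For $u\in U$ and $v\in V$ put

$$x^s_{e(u,\tau,\gamma,a)}=a\,\xi_u(s,\tau,\gamma),\qquad y^s_{e(v,\tau,\gamma,a)}=\tau a\,\eta_v(s,\tau,\gamma),$$

and let all other entries be zero. Every correction has absolute value at most $2rn^2H^2\le P-4$. By lemma 3.1, a configuration that is not admissible has value at least $C+4$.

Consider an admissible configuration. Split its correction by rows as in (2.1), so that row $i$ receives

$$\sum_s\sum_k\big(x^s_{ik}y^s_{p(i)p_i(k)}-x^s_{ki}y^s_{p_i(k)p(i)}\big).$$

This vanishes unless $i$ lies in a cell $u\in U$ and $p(i)$ lies in a cell $v\in V$. In that case $i=(u,\tau,a)$ makes a twisted move, and (3.1) holds with $\varepsilon=\tau S_{uv}$.

For each $s$ and $\gamma$, the first product is then $\tau\varepsilon\,\xi_u(s,\tau,\gamma)\eta_v(s,\tau,\gamma)$. The second is $-\tau\varepsilon\,\xi_u(s,-\tau,\gamma)\eta_v(s,-\tau,\gamma)$. So row $i$ receives $S_{uv}\langle\xi_u,\eta_v\rangle\ge\delta$.

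If a root is not fixed by $p$, its image lies in a cell of $U$. That image is not fixed either, so it makes a twisted move. Different roots have different images. Each of the four roots thus accounts for 1 in the base value or for at least $\delta$ in the correction. □

*Proof of theorem 3.1*

We have $f(\mathrm{id})=C+4$, so lemma 3.3 proves (iii).

Every pattern has a 1-realization in dimension $|V|\le n$: take the rows of $S$ as the $\xi_u$ and unit vectors as the $\eta_v$. Pad it with zeros and apply lemma 3.3. This gives $C+4\le\mathrm{LB}_n\le\mathrm{AJ}\le\mathrm{OPT}\le C+4$, which proves (i).

Lemma 3.2 is one direction of (ii). For the other, we may assume $r\le n$, since $\operatorname{sr}(S)\le n$. Scale a realization so that its coordinates have absolute value at most $H$, and apply lemma 3.3. □

## 4. Constant column reductions

Theorem 3.1 does not cover the classical reductions, which need a different construction. A *bilinear system* is a nonempty list of strict inequalities $Q_c(\xi,\eta)>0$, where each $Q_c$ is a nonempty sum of terms $\pm\xi_\alpha\eta_\beta$ in scalar variables. The condition $\operatorname{sr}(S)\le d$ says that such a system is solvable.

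**THEOREM 4.1**

Given a bilinear system and an integer $H\ge1$, one can construct in polynomial time integer matrices $A,B$, with entries bounded by a polynomial in $H$ and the size of the system, such that:

(i) some constant column reduction improves on GLB if and only if the system is solvable;

(ii) if the system has a solution with all $Q_c\ge1$ and all variables of absolute value at most $H$, then some constant column reduction has bound $\mathrm{OPT}=\mathrm{GLB}+2$. Each $\lambda_k$ and $\mu_k$ of this reduction is 0, 1 or a value from that solution.

### 4.1. THE INSTANCE

Introduce new variables $\xi_0,\eta_0$ and put $F_c=Q_c-\xi_0\eta_0$. Create two *variable items* $(k,k')$ for each term of each $F_c$. Create one further pair, numbered $(1,2)$, for a *base term* $+\xi_0\eta_0$. Let the variable items be $1,\dots,m$, so that $m\ge6$.

Each variable item has a $\lambda$-name and a $\mu$-name, which record the intended values of $\lambda$ and $\mu$:

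| Term | $\lambda$-names of $k,k'$ | $\mu$-names of $k,k'$ |
|---|---|---|
| $+\xi_\alpha\eta_\beta$ | $\xi_\alpha,\ 0$ | $0,\ \eta_\beta$ |
| $-\xi_\alpha\eta_\beta$ | $\xi_\alpha,\ 0$ | $\eta_\beta,\ 0$ |

For any two items $k,k'$, write $\Delta\lambda=\lambda_k-\lambda_{k'}$ and $\Delta\mu=\mu_k-\mu_{k'}$. With the intended values, each term equals $-\Delta\lambda\,\Delta\mu$ on its pair. For arbitrary $\lambda,\mu$, let $w_0$ be this product on the base pair, and let $w_c$ be its sum over the pairs of $F_c$.

Let $\sigma_c$ exchange the two items in every pair of $F_c$. We use the following vectors in $\mathbb Z^m$:

* $g=(1,2,\dots,m)$ and $g^c=(\sigma_c(1),\dots,\sigma_c(m))$;
* $g^{kk'}$, which is $g$ with its entry in position $k'$ replaced by $k$;
* $d^{kk'}$, which is $2g^{kk'}$ with 1 added in position $k$.

Off the diagonal, $A$ and $B$ vanish outside columns $1,\dots,m$. The following table lists the items and their rows in these columns. The constants $G$ and $W$ are fixed below.

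| Items | Row of $A$ | Row of $B$ |
|---|---|---|
| the $m$ variable items | $Gg$ | $-Gg$ |
| $m-1$ balancing items | $-Gg$ | $Gg$ |
| one base item | $(G+1,G,3G,\dots,mG)$ | $(-G+1,-G,-3G,\dots,-mG)$ |
| twins $i_c$ and $i'_c$ for each $c$ | $Gg$ and $Gg^c$ | $-Gg$ and $-Gg^c$ |
| a test for each $k<k'$ with equal $\mu$-names | $Wd^{kk'}$ | $-Gg^{kk'}$ |
| a test for each $k<k'$ with equal $\lambda$-names | $Gg^{kk'}$ | $-Wd^{kk'}$ |

For each item in the last four lines, add a *mirror* item with both rows negated. This determines $n$, and $n\ge8$. Put

$$G=20nH,\qquad R=4Gm,\qquad W=(4m+1)R,\qquad M=Gm+3n(3Wm+H).$$

Variable items have *level* 0, and their diagonal entries are given by the table. All other items receive distinct levels $\kappa_i\in\{1,\dots,n\}$, except that $i_c$ and $i'_c$ share a level. For these items put $a_{ii}=-b_{ii}=M\kappa_i$.

The off-diagonal entries of every column of $A$ and of $B$ sum to zero. For a constant column reduction, (2.1) therefore gives

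$$\operatorname{val}(\omega)=\sum_i\Big[a_{ii}b_{p(i)p(i)}-(n-1)\lambda_i\mu_{p(i)}+\sum_{k\ne i}(a_{ik}-\lambda_k)(b_{p(i)p_i(k)}-\mu_{p_i(k)})\Big].\tag{4.1}$$

### 4.2. EVALUATING THE BOUND

The configuration in which every permutation is the identity has value $f(\mathrm{id})$ for all $\lambda,\mu$. Exchanging two variable items $k,k'\ne i$ in $p_i$ changes this value by

$$-(a_{ik}-a_{ik'}-\Delta\lambda)(b_{ik}-b_{ik'}-\Delta\mu).\tag{4.2}$$

We use three kinds of modification. Their effects add.

**(a)** Exchange 1 and 2 for the base item and for its mirror. The two changes are $-(1-\Delta\lambda)(1-\Delta\mu)$ and $-(1+\Delta\lambda)(1+\Delta\mu)$. Their sum is $-2+2w_0$.

**(b)** Exchange $k$ and $k'$ for their test or for its mirror. For a test of $\mu$-names, the two possible changes are $(\pm W-\Delta\lambda)\Delta\mu$. For a test of $\lambda$-names, they are $(\pm W-\Delta\mu)\Delta\lambda$.

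**(c)** Exchange the twins $i_c,i'_c$ in $p$ and in every $p_i$, and apply $\sigma_c$ to the variable items in $p_{i_c}$ and $p_{i'_c}$. The change is $2w_c$.

To verify (c), let $\delta=-(\lambda_{i_c}-\lambda_{i'_c})(\mu_{i_c}-\mu_{i'_c})$. The columns of the twins contribute $\delta$ in each of the other $n-2$ rows, and $\delta$ in the two twin rows together. This cancels the change $-(n-1)\delta$ in the middle term of (4.1). The diagonal term does not change. On the variable columns of the twin rows, the change is

$$\sum_{k=1}^m\big(Gk+G\sigma_c(k)-2\lambda_k\big)\big(\mu_k-\mu_{\sigma_c(k)}\big)=2\sum_{k=1}^m\lambda_k\big(\mu_{\sigma_c(k)}-\mu_k\big)=2w_c.$$

**LEMMA 4.1**

Give all variables, including $\xi_0,\eta_0$, values of absolute value at most $H$. Let $\lambda,\mu$ take their intended values on variable items and vanish elsewhere. Then the bound equals

$$f(\mathrm{id})+\min\{0,-(1-\xi_0)(1+\eta_0)\}+\min\{0,-(1+\xi_0)(1-\eta_0)\}+\sum_c\min\{0,2F_c\}.$$

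In particular, $\mathrm{GLB}=f(\mathrm{id})-2$.

*Proof*

The diagonal products in (4.1) sum to

$$-\sum_i a_{ii}^2+\tfrac12\sum_i(a_{ii}-a_{p(i)p(i)})^2.$$

All other terms together have absolute value at most $\Omega=2n^2(3Wm+H)^2$. Since $\frac12(M-Gm)^2>2\Omega$, a minimizing configuration preserves levels.

Next we show that it fixes all variable items. Their rows all pose the same sorting problem, with vectors $Gg-\lambda$ and $-Gg-\mu$ padded by zeros. In each vector, unequal entries differ by at least $G-2H$. A permutation that moves a variable item has a strictly misordered pair, so it costs at least $(G-2H)^2$ more than the identity.

For a variable item, the bracket in (4.1) differs from this sorting objective by at most $2GmH+nH^2$. Since $(G-2H)^2>2(2GmH+nH^2)$, we have $l_{kk'}>l_{kk}$ for distinct variable items $k,k'$. Thus a minimizing $p$ can only exchange twins.

Each remaining inner problem is solved by sorting. Away from the exceptional pairs below, the entries on variable columns are separated from each other and from zero by more than $2H$, so the reduction preserves their order.

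* For a test or its mirror, the entries at $k,k'$ remain tied in one of the two rows. The identity is optimal.
* For the base item or its mirror, either the identity or the exchange in (a) is optimal.
* For exchanged twins, the optimal map on variable items is $\sigma_c$. The change is $2F_c$ by (c).
* In every other row the identity is optimal.

This proves the formula. The value of GLB follows by setting all variables to zero. □

**LEMMA 4.2**

If a constant column reduction improves on GLB, then $|\Delta\lambda|\le R$ and $|\Delta\mu|\le R$ for any two variable items.

*Proof*

By lemma 4.1, every modification of the identity configuration changes its value by more than $-2$. Fix variable items $k<k'$, and put $u=\Delta\lambda$, $v=\Delta\mu$ and $s=G(k'-k)$.

Apply (4.2) to a twin $i_c$ and, separately, to a balancing item. We obtain $(s+u)(s-v)>-2$ and $(s-u)(s+v)>-2$. Together these say that

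$$s|u-v|<s^2+2-uv.\tag{4.3}$$

Now exchange $k,k'$ in $p$, in $p_k$, in $p_{k'}$ and for one balancing item. In (4.1), the diagonal products change by $s^2$ and the middle terms by $(n-1)uv$. The off-diagonal terms of rows $k,k'$ change by $(s+u)(s-v)$ in total, and the balancing row changes by $(s-u)(s+v)$. Hence

$$3s^2+(n-3)uv>-2,$$

and so $uv>-s^2$. Then (4.3) gives $|u-v|<3s$ and $uv<2s^2$. It follows that $u^2+v^2<13s^2$, so $|u|,|v|<4s\le R$. □

*Proof of theorem 4.1*

Suppose the system is solvable. Scale a solution, if necessary, so that its values have absolute value at most $H$. Put $\xi_0=1$ and $\eta_0=t=\min\{1,\min_cQ_c\}>0$. Then all $F_c\ge0$, and lemma 4.1 gives the bound

$$f(\mathrm{id})-2+2t=\mathrm{GLB}+2t.$$

Under the hypothesis of (ii) we have $t=1$. The bound is then $f(\mathrm{id})$, which must equal OPT.

Conversely, suppose that $\lambda,\mu$ improve on GLB. Let $E$ be the sum of $|\Delta\lambda|$ over all pairs with equal $\lambda$-names, plus the sum of $|\Delta\mu|$ over all pairs with equal $\mu$-names.

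Fix $c$. Apply (a), then (c), and for each test the better of the two choices in (b). By lemma 4.2, the total change is at most $-2+2w_0+2w_c-(W-R)E$. It must exceed $-2$, so

$$w_0+w_c>2mRE.\tag{4.4}$$

Choose one representative item for each $\lambda$-name and for each $\mu$-name. Let $\xi_\alpha$ be the value of $\lambda$ at the representative of that name, minus its value at the representative of the name 0. Define $\eta_\beta$ from $\mu$ in the same way. These numbers do not depend on $c$, and their absolute values are at most $R$.

On the pair of a term $\varepsilon\xi_\alpha\eta_\beta$, we have $|\Delta\lambda-\xi_\alpha|\le2E$ and $|\Delta\mu+\varepsilon\eta_\beta|\le2E$. So $-\Delta\lambda\,\Delta\mu$ differs from the term by at most $4RE$. There are $m/2$ terms in all, and therefore

$$w_0+w_c\le\xi_0\eta_0+F_c+2mRE=Q_c+2mRE.$$

With (4.4), this gives $Q_c>0$ for every $c$. □

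## 5. The complexity of optimal reduction

We call an instance *metric* if both matrices are symmetric, have zero diagonals and positive integer entries elsewhere, and satisfy the triangle inequality. By section 2.1, the instances of theorem 3.1 can be made metric.

**THEOREM 5.1**

For every fixed $r\ge1$, deciding whether $\mathrm{LB}_r>\mathrm{GLB}$ is $\exists\mathbb R$-complete, even for metric instances. For general integer instances, deciding whether some constant column reduction improves on GLB is also $\exists\mathbb R$-complete. Both problems remain complete when the entries are polynomially bounded.

*Proof*

By linear programming duality, the bound exceeds GLB exactly when the inner and outer assignment problems have feasible dual solutions certifying this. With the partition as a further unknown, this is a polynomial-size system of quadratic inequalities. So both problems lie in $\exists\mathbb R$.

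By (F1) and lemma 2.1, deciding $\operatorname{sr}(S)\le4r$ is $\exists\mathbb R$-hard. Apply theorems 3.1 and 4.1 with $H=1$. □

**THEOREM 5.2**

Fix $r\ge1$. On metric instances with polynomially bounded entries and $\mathrm{OPT}=\mathrm{AJ}>\mathrm{GLB}$, it is NP-hard to distinguish the following cases:

(i) some $r$-fold partition with polynomially bounded integer entries has bound OPT;

(ii) no $r$-fold partition has bound greater than GLB.

On general instances with polynomially bounded integer entries, it is likewise NP-hard to distinguish whether some polynomially bounded integer constant column reduction has bound $\mathrm{OPT}>\mathrm{GLB}$, or no constant column reduction improves on GLB.

*Proof*

For the first statement, combine lemma 2.2 for $d=4r$ with theorem 3.1. For the second, combine lemma 2.2 for $d=2$ with theorem 4.1. □

**COROLLARY 5.1**

Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm approximates $\mathrm{LB}_1-\mathrm{GLB}$ within any factor. Nor can a polynomial algorithm always find an improving partition when it is promised that some partition has bound $\mathrm{OPT}>\mathrm{GLB}$. The same holds for constant column reductions.

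*Proof*

The bound of a given rational partition can be evaluated in polynomial time. Either algorithm would therefore distinguish the cases of theorem 5.2. □

The last two theorems need no complexity assumption.

**THEOREM 5.3**

There are a constant $c>0$ and metric instances of arbitrarily large order $n$, with polynomially bounded entries, that have improving partitions, but on which every rational improving partition has binary length at least $2^{n^c}$. The same holds for constant column reductions on general instances.

*Proof*

Take $m$ points as in (F3). Let $S$ have one row for each point. Let it have one column for each sign vector of an affine function that vanishes at none of the points. There are $m(m-1)+2$ columns, which is the largest number of regions into which $m$ planes through the origin can divide $\mathbb R^3$.

Hence the vectors $\xi_u$ of any realization of $S$ in $\mathbb R^3$ admit exactly these sign vectors. The sign vectors of the regions determine the oriented matroid [6]. So the determinants of triples of the $\xi_u$ have the signs of the original orientations, up to a global sign.

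Let $\eta_+$ realize the column of ones. The points $\xi_u/\langle\xi_u,\eta_+\rangle$ lie in a plane and have the original orientations, up to reflection. After clearing denominators, (F3) shows that every rational realization of $S$ in $\mathbb R^3$ has length $2^{\Omega(m)}$.

Now apply lemma 2.1 once, and then theorem 3.1 with $H=1$. An improving partition exists. From any rational one, (3.2) and the proof of lemma 2.1 produce a rational realization of $S$ in $\mathbb R^3$ of polynomially related length. Since $n$ is polynomial in $m$, the claim follows.

For constant columns use theorem 4.1. Its proof obtains a realization by taking differences of entries of $\lambda$ and of $\mu$. □

**THEOREM 5.4**

(i) For every instance of order $n$, $\mathrm{LB}_{2n+1}=\mathrm{AJ}$.

(ii) For every $r\ge1$ there is a metric instance of order $O(r)$ with

$$\mathrm{GLB}=\mathrm{LB}_r<\mathrm{LB}_{r+1}=\mathrm{AJ}=\mathrm{OPT}.$$

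*Proof*

(i) Let $\theta$ attain AJ. Put $c_{ijkl}=a_{ki}b_{lj}$ and $q_{ijkl}=c_{ijkl}+\theta_{ijkl}-\theta_{klij}$.

For each $i,j$, take an optimal dual solution $g_{ijk},h_{ijl}$ of the assignment problem with costs $q_{ijkl}$, where $k\ne i$ and $l\ne j$. Put $g_{iji}=h_{ijj}=0$ and $t_{ijkl}=g_{ijk}+h_{ijl}$. Then $t_{ijkl}\le q_{ijkl}$ for $k\ne i$ and $l\ne j$, and replacing $q$ by $t$ does not change the optimum of that assignment problem.

Let $\theta'=(t-c)/2$, and let $q'$ be the corresponding costs. Since $c_{ijkl}+c_{klij}=q_{ijkl}+q_{klij}$, we have, for $k\ne i$ and $l\ne j$,

$$q'_{ijkl}=t_{ijkl}+\tfrac12\big(q_{ijkl}+q_{klij}-t_{ijkl}-t_{klij}\big)\ge t_{ijkl}.$$

Also $q'_{ijij}=q_{ijij}$. No inner optimum decreases, so $\theta'$ attains AJ as well.

The array $c$ is a single product of the form $x_{ik}y_{jl}$. The array $g_{ijk}$ is a sum of $n$ such products, one for each value of $j$. The array $h_{ijl}$ is a sum of $n$ such products, one for each value of $i$. Thus $\theta'$ comes from a $(2n+1)$-fold partition.

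(ii) By (F2), some pattern with $O(r)$ rows and columns has sign rank greater than $4r$. Deleting a row lowers the sign rank by at most one, because one new coordinate suffices to restore that row. Delete rows until the sign rank is $4r+1$. Scale a realization into an $H$-realization for some integer $H$, and apply theorem 3.1. □

## 6. Concluding remarks

The results confirm the assertion of Li et al. that optimal reduction is intractable, and show that the difficulty begins with obtaining any gain at all. The Adams–Johnson bound is at least as strong as every reduction bound and is computable in polynomial time. The hardness thus comes from requiring the multipliers to be a product of a flow matrix and a distance matrix. By theorem 5.4, a sum of $o(n)$ such products can still be useless.

Li et al. also asked for reductions that work when the variances are small. Adding constants to the off-diagonal entries makes their coefficient of variation as small as desired and leaves all gaps unchanged. Unless $\mathrm P=\mathrm{NP}$, no polynomial scheme can therefore succeed on all such instances on which improvement is possible.

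These are worst-case results, proved on specially constructed instances. They do not limit what reductions achieve on random data or on grid distances. We leave open the complexity of problem A for grid distances, and that of constant column reduction for symmetric instances.
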